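# A Best-Case Lower Bound for a Modified LS Method with Over-Relaxed Steps on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the modified Liu–Storey (MLS) method of Liu and Du minimizes a strictly convex quadratic in finitely many steps. We ask how fast it can be, at best, if every step exceeds the exact one by a fixed fraction $\eta\in(0,1)$. Suppose that its parameter $u$ exceeds $1$, or that $\eta>3-2\sqrt2$. We prove that its convergence factor is at least $1-C/\kappa$ on every quadratic with condition number $\kappa$, where $C$ depends only on $\eta$ and $u$. This holds from every starting point for which the gradient has a component at the largest eigenvalue $L$ and the component at the smallest eigenvalue does not become negligible. We also give a nonasymptotic bound, whose constant depends on the starting point. The results extend to the case where the second parameter $\nu$ is positive, with constants depending on $L/\nu$, and to every conjugate gradient parameter between zero and a fixed proper fraction of the Dai–Yuan parameter. For $u=1$ and $\eta\le1/11$, a three-dimensional example rules out an asymptotic bound that is uniform in $L$.

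## 1. Introduction

Conjugate gradient methods for the problem $\min_{x\in R^n}f(x)$ take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Liu and Storey [1] chose $\beta_k=-g_k^T(g_k-g_{k-1})/g_{k-1}^Td_{k-1}$. Yu et al. [2] modified this parameter to obtain descent directions. Liu and Du [3] added a term of Dai–Liao type [4] and arrived at

$$\beta_k^{\rm MLS}=\max\left\{0,\ \frac{\|g_k\|^2-|g_k^Tg_{k-1}|-\nu g_k^T(x_k-x_{k-1})}{u|g_k^Td_{k-1}|-g_{k-1}^Td_{k-1}}\right\},\qquad u\ge1,\ \nu\ge0.\tag{1.2}$$

The case $\nu=0$ is the formula of [2]. Sufficient descent and global convergence under the strong Wolfe line search are proved in [3], but no rate is given.

The terms containing $u$ and $\nu$ vanish under exact line searches, so their effect on speed appears only with inexact steps. We consider

$$f(x)=\tfrac12x^TAx,\qquad \alpha_k=-(1+\eta_k)\frac{g_k^Td_k}{d_k^TAd_k},\qquad 0<\eta_k<1,\tag{1.3}$$

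where $A$ is symmetric positive definite with extreme eigenvalues $\mu\le L$, and $\kappa=L/\mu$. These *over-relaxed* steps satisfy the strong Wolfe conditions with constants $\delta,\sigma$ whenever $\eta_k\le\min\{\sigma,1-2\delta\}$. Our question is whether favorable spectra or starting points still allow the MLS method to beat the steepest descent order of $\kappa$ iterations per digit.

Slow convergence of conjugate gradient methods is usually shown by constructing a bad instance, as Crowder and Wolfe [5] and Das Gupta et al. [6] do. Powell [7] proved a statement about all instances: with exact line searches and an arbitrary initial descent direction, the method either terminates on a quadratic or converges only linearly. Finer descriptions of all runs are known for methods with exact steps and regular restarts; see Akaike [8], Forsythe [9], and Colbrook et al. [10]. For steepest descent, Haycroft et al. [11] studied the slow limiting behavior under a constant over-relaxation, while Raydan and Svaiter [12] observed that random relaxation speeds the method up. We know of no earlier best-case lower bound of order $\kappa$ for an unrestarted conjugate gradient method with inexact steps.

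In this paper we prove such a bound. For the MLS method with constant $\eta_k=\eta$, it holds if $u>1$, if $\eta>3-2\sqrt2$, or, with constants depending on $L/\nu$, if $\nu>0$. Apart from $L/\nu$ in the last case, the asymptotic constant is independent of the dimension, the spectrum, and the starting point. Only the nondegeneracy conditions on the two extreme components stated in Theorem 4.2 are needed. Section 5 shows that the restrictions on the parameters cannot simply be dropped.

As in [8, 9], we follow the spectral weights of the gradient. The main observation is that dividing the gradient by its component at $L$ turns an iteration that overshoots for $A$ into one that undershoots for $LI-A$. Division by a solution without zeros, and the comparison in Lemma 3.1, are standard tools for three-term recurrences [13]. Recurrences for the loss of local orthogonality go back to Hestenes and Stiefel [14].

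## 2. The Descent Properties of the Over-Relaxed Method

**Over-Relaxed Method**

*Step 1.* Take $x_1\ne0$ and $0<\eta\le\bar\eta<1$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Choose $\eta_k\in[\eta,\bar\eta]$, and compute $\alpha_k$ and $x_{k+1}$ from (1.3) and (1.1).

*Step 3.* Choose $\beta_{k+1}$, compute $d_{k+1}$ from (1.1), increase $k$ by one, and return to Step 2.

Let $\beta_k^{\rm DY}=\|g_k\|^2/d_{k-1}^T(g_k-g_{k-1})$ be the parameter of Dai and Yuan [15].

**Assumption H.** One of the following cases holds.

(i) $0\le\beta_k\le\theta\beta_k^{\rm DY}$ for all $k\ge2$, where $0<\theta<\eta/\bar\eta$.

(ii) $\beta_k=\beta_k^{\rm MLS}$, $\bar\eta=\eta$, and $\nu>0$.

(iii) $\beta_k=\beta_k^{\rm MLS}$ and $\bar\eta=\eta>3-2\sqrt2$.

In case (i), the numbers $\beta_k$ and $\eta_k$ may be chosen with full knowledge of $A$. This case contains the MLS method with $u>1$, for which $\theta=(1+\eta)/(1+u\eta)$, as long as $\bar\eta<\eta/\theta$. It also contains steepest descent with arbitrary $\eta_k\in[\eta,\bar\eta]$.

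We fix one case. The letter $C$ denotes positive constants that depend only on $\eta,\bar\eta,\theta$ in case (i), on $\eta$ and an upper bound for $L/\nu$ in case (ii), and on $\eta$ in case (iii). Replacing $(A,\nu)$ by $(A/L,\nu/L)$ leaves the iterates unchanged, so **we take $L=1$ in Sections 2–4**, except in the statement of Theorem 4.2.

Define

$$c_k=-g_k^Td_k,\qquad \gamma_k=-g_k^Tg_{k-1},\qquad D_k=\|g_k\|^2-(1+\eta_{k-1})\beta_kc_{k-1},$$

$$m_k=\frac{\alpha_k\beta_k}{\alpha_{k-1}},\qquad \xi_k=\frac{\beta_kc_{k-1}}{c_k},\qquad r_k=\frac{g_k^TAg_k}{\|g_k\|^2},\qquad J_k=\frac{\gamma_{k+1}}{\alpha_kc_k}.$$

We put $\beta_1=m_1=\xi_1=0$ and omit all terms multiplied by these numbers. From (1.1) and (1.3),

$$g_{k+1}^Td_k=\eta_kc_k,\qquad \alpha_kd_k^TAd_k=(1+\eta_k)c_k,\qquad m_k\alpha_{k-1}c_{k-1}=\xi_k\alpha_kc_k,\tag{2.1}$$

$$g_{k+1}=\big((1+m_k)I-\alpha_kA\big)g_k-m_kg_{k-1}.\tag{2.2}$$

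In case (i), let $\eta_*=\eta-\theta\bar\eta$ and $\varepsilon=\eta_*(1-\theta)^2$. In the other cases, let $\eta_*=\eta$ and $\varepsilon=1$.

**Theorem 2.1.** *Under Assumption H, for every $k$ we have $c_k>0$ and $0\le\xi_k<1$, with $\xi_k\le\theta$ in case (i). Moreover,*

$$D_k=(1-\xi_k)c_k,\qquad c_k\le\|g_k\|^2\le(1+\eta_k)c_k,\tag{2.3}$$

$$\gamma_{k+1}\ge m_k\gamma_k+(\eta_*+m_k)D_k\ge(1+\varepsilon)m_k\gamma_k+\eta_*D_k>0.\tag{2.4}$$

*Proof.* For $k=1$ we have $c_1=D_1=\|g_1\|^2$ and $\gamma_2=\eta_1c_1$. Suppose the assertions hold for $k-1$. Then $\gamma_k>0$, so $g_k\ne0$.

In case (i), $D_k\ge(1-\theta)\|g_k\|^2$. Also, $\gamma_k\ge\eta_*(1-\theta)\|g_{k-1}\|^2$ and $\gamma_k^2\le\|g_k\|^2\|g_{k-1}\|^2$. Together these give $D_k\ge\varepsilon\gamma_k$. In the other cases, either $\beta_k=0$ and $D_k=\|g_k\|^2$, or (1.2) gives

$$D_k\ge\gamma_k+\nu\eta\,\alpha_{k-1}c_{k-1}.\tag{2.5}$$

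Thus in all cases $D_k>0$ and $m_kD_k\ge\varepsilon m_k\gamma_k$.

Next, $c_k=\|g_k\|^2-\eta_{k-1}\beta_kc_{k-1}=D_k+\beta_kc_{k-1}>0$. Hence $D_k=(1-\xi_k)c_k$ and $\|g_k\|^2=(1+\eta_{k-1}\xi_k)c_k$, and the bounds on $\xi_k$ follow. These bounds imply $\eta_k-\xi_k\eta_{k-1}\ge\eta_*(1-\xi_k)>0$, which proves (2.3).

Finally,

$$\alpha_{k-1}d_k^TAd_{k-1}=d_k^T(g_k-g_{k-1})=-(D_k+\gamma_k).\tag{2.6}$$

Therefore

$$\gamma_{k+1}=g_{k+1}^T(d_k-\beta_kd_{k-1})=(\eta_k-\xi_k\eta_{k-1})c_k+m_k(D_k+\gamma_k),$$

and (2.4) follows. □

**Lemma 2.2.** *Under Assumption H, with $\rho=4\eta_*/(1+\bar\eta)^2<1$,*

$$1+m_k\le\alpha_kr_k\le\alpha_k,\qquad J_k\le2,\qquad r_k\le\frac{4J_k}{\eta_*(1-\xi_k)},\tag{2.7}$$

$$\|g_{k+1}\|^2\le2\alpha_kr_{k+1}\|g_k\|^2,\qquad \alpha_k\le8/J_k^2,\tag{2.8}$$

$$J_k\ge\big[(1+\varepsilon)\xi_k+\rho(1-\xi_k)^2\big]J_{k-1}\qquad(k\ge2).\tag{2.9}$$

*In case (ii) we also have $J_k\ge\nu\eta\xi_k$.*

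*Proof.* The inner product of (2.2) with $g_k$ is

$$\alpha_kr_k\|g_k\|^2=(1+m_k)\|g_k\|^2+\gamma_{k+1}+m_k\gamma_k.$$

Since $r_k\le1$, this gives the first two parts of (2.7). The third follows because (2.3) and (2.4) yield $m_k\gamma_k\le\gamma_{k+1}$ and $\eta_*(1-\xi_k)(1+m_k)\|g_k\|^2\le2\gamma_{k+1}$.

By the Cauchy–Schwarz inequality in the $A$-inner product,

$$\|g_{k+1}\|^2\le\|g_{k+1}\|^2+\gamma_{k+1}=\alpha_kg_{k+1}^TAd_k\le\|g_{k+1}\|\sqrt{2\alpha_kr_{k+1}c_k}.$$

Consequently $J_k\alpha_kc_k\le\|g_k\|\|g_{k+1}\|\le2\sqrt{2\alpha_k}\,c_k$. This proves (2.8).

The same inequality applied to (2.6) gives

$$4D_k\gamma_k\le(D_k+\gamma_k)^2\le(1+\bar\eta)^2\alpha_{k-1}c_{k-1}c_k/\alpha_k,$$

that is, $\eta_*/\alpha_k\ge\rho(1-\xi_k)J_{k-1}$. Dividing (2.4) by $\alpha_kc_k$ now gives (2.9). The same division shows that $J_k\ge\xi_kD_k/(\alpha_{k-1}c_{k-1})$, so the last assertion follows from (2.5). □

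## 3. The Boundedness of the Step Lengths

Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda$, and let $\omega_k=\|\Pi_Lg_k\|^2/\|g_k\|^2$. Throughout this section Assumption H holds and $\omega_1>0$. We show that $J_k$ stays away from zero, which bounds the step lengths by (2.8).

**Lemma 3.1.** *Let $T\ge1$ and $0<\tau_k\le T$ for $k_0\le k\le N$. For $k_0<k\le N$, suppose that*

$$b_k\ge0,\qquad a_k\ge1+b_k,\qquad \tau_k\ge a_k+b_k\tau_{k-1}.$$

*For $0\le\lambda\le1/(8T^2)$, consider the scalar system*

$$h_{k+1}=h_k-\lambda p_k\quad(k\ge k_0),\qquad p_k=a_kh_k+b_kp_{k-1}\quad(k>k_0).\tag{3.1}$$

(1) *If $h_{k_0}>0$ and $0\le p_{k_0}\le2\tau_{k_0}h_{k_0}$, then for $k_0\le k\le N$,*

$$0\le p_k\le2\tau_kh_k,\qquad 0<(1-2T\lambda)h_k\le h_{k+1}\le h_k.$$

(2) *Let $N=\infty$. If $\lambda>0$, every solution tends to $(0,0)$. If $\lambda=0$, then $h_k$ is a constant $h$ and $\limsup p_kh\le Th^2$.*

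*Proof.* If (1) holds at $k-1$, then

$$p_{k-1}/h_k\le2\tau_{k-1}/(1-2T\lambda)\le2\tau_{k-1}+8T^2\lambda\le2\tau_{k-1}+1.$$

Hence $1\le p_k/h_k\le a_k+b_k+2b_k\tau_{k-1}\le2\tau_k$, and (1) follows by induction.

The solutions in (1) thus satisfy $h_{k+1}\le(1-\lambda)h_k$ for $k>k_0$. They span the solution space, which proves (2) for $\lambda>0$. For $\lambda=0$ we have $p_kh-\tau_kh^2\le b_k(p_{k-1}h-\tau_{k-1}h^2)$. The products of the $b_k$ tend to zero, because $b_k\tau_{k-1}\le\tau_k-1\le(1-1/T)\tau_k$. □

By (2.2), $g_k=P_k(A)g_1$, where

$$P_1=1,\qquad P_{k+1}(z)=(1+m_k-\alpha_kz)P_k(z)-m_kP_{k-1}(z).$$

For $z\ge1$, and as long as the denominators are nonzero, define

$$q_k=-\frac{P_{k+1}(z)}{P_k(z)},\quad \hat g_k=\frac{g_k}{P_k(z)},\quad \hat A=zI-A,\quad \hat\alpha_k=\frac{\alpha_k}{q_k},\quad \hat m_k=\frac{m_k}{q_kq_{k-1}},$$

with $\hat m_1=0$. The recurrence for $P_k$ becomes

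$$\alpha_kz=1+m_k+q_k(1+\hat m_k).\tag{3.2}$$

Substitution in (2.2) gives $\hat g_{k+1}=(1+\hat m_k)\hat g_k-\hat\alpha_k\hat A\hat g_k-\hat m_k\hat g_{k-1}$. Equivalently,

$$\hat g_{k+1}=\hat g_k+\hat At_k,\qquad t_k=-\hat\alpha_k\hat g_k+\hat m_kt_{k-1}.\tag{3.3}$$

This is an iteration of the original kind for the positive semidefinite matrix $\hat A$. The next lemma shows that it never overshoots.

**Lemma 3.2.** *For $z=1$, all $q_k$ are positive, and*

$$\hat g_{k+1}^Tt_k\le0,\qquad \hat g_k^Tt_k\le-\hat\alpha_k\|\hat g_k\|^2.\tag{3.4}$$

*Moreover, there are numbers $\phi_k\in(0,1]$ such that*

$$\phi_k\ge\frac\varepsilon4J_k\hat\alpha_k+\hat m_k\max\left\{\phi_{k-1},\frac{D_k}{\|g_k\|^2}\right\}.\tag{3.5}$$

*Proof.* Fix $N$, and first take $z\ge1$ larger than every real zero of $P_2,\dots,P_{N+1}$. The leading coefficients alternate in sign, so $q_1,\dots,q_N>0$. For $k\le N$, put

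$$H_k=\hat\alpha_k\|\hat g_k\|^2,\qquad e_k=t_k^T\hat At_k\ge0,\qquad \phi_k=1-e_k/H_k\le1,$$

and let $\Delta_k=|P_k(z)P_{k+1}(z)|$. Then

$$H_k=\frac{\alpha_k\|g_k\|^2}{\Delta_k},\qquad \hat g_{k+1}^T\hat g_k=\frac{\gamma_{k+1}}{\Delta_k},\qquad \frac{\hat m_k}{\Delta_{k-1}}=\frac{m_k}{\Delta_k}.$$

By (3.3),

$$\begin{aligned}e_k-\hat m_k^2e_{k-1}&=(t_k-\hat m_kt_{k-1})^T\hat A(t_k+\hat m_kt_{k-1})\\&=-\hat\alpha_k\hat g_k^T\big[\hat g_{k+1}-\hat g_k+\hat m_k(\hat g_k-\hat g_{k-1})\big].\end{aligned}$$

After rearrangement, this reads

$$\phi_kH_k=\hat\alpha_k\frac{\gamma_{k+1}-m_k\gamma_k}{\Delta_k}+\hat m_k(H_k-\hat m_ke_{k-1}).\tag{3.6}$$

By (2.3) and (2.4), $\gamma_{k+1}-m_k\gamma_k\ge\varepsilon\gamma_{k+1}/2\ge\varepsilon J_k\alpha_k\|g_k\|^2/4$. By (2.3) at $k-1$, we have $\beta_k\|g_{k-1}\|^2\le\|g_k\|^2-D_k$, so

$$\hat m_ke_{k-1}=(1-\phi_{k-1})\hat m_kH_{k-1}\le(1-\phi_{k-1})\Big(1-\frac{D_k}{\|g_k\|^2}\Big)H_k.$$

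Inserting both estimates in (3.6) proves (3.5) and $\phi_k>0$ by induction. A second induction gives (3.4), since

$$\hat g_k^Tt_k=-H_k+\hat m_k\hat g_k^Tt_{k-1},\qquad \hat g_{k+1}^Tt_k=-\phi_kH_k+\hat m_k\hat g_k^Tt_{k-1}.$$

It remains to admit $z=1$. Inequality (3.5) gives $q_k\ge\varepsilon J_k\alpha_k/4$, a positive bound independent of $z$. If the largest real zero $z_0$ of $P_2\cdots P_{N+1}$ were at least $1$, all these polynomials would stay away from zero as $z\downarrow z_0$. This is impossible. □

From now on $z=1$ in these quantities. By (3.2) and (2.7),

$$\hat\alpha_k\ge1+\hat m_k,\qquad (1-r_k)\hat\alpha_k\le1+\hat m_k.\tag{3.7}$$

**Lemma 3.3.** *Let $\Lambda\ge2$.*

(1) *If $J_k\ge1/\Lambda$ for $k\le N$, then $\omega_k\ge\omega_1/(C\Lambda^3)$ for $k\le N+1$.*

(2) *If $J_k\ge1/\Lambda$ for all large $k$, then $\liminf\omega_k\ge1/(C\Lambda^3)$.*

*Proof.* Put $T=4\Lambda/\varepsilon$ and $\lambda_0=1/(8T^2)$. By (3.5) and (3.7), Lemma 3.1 applies on the relevant range of indices with $a_k=\hat\alpha_k$, $b_k=\hat m_k$, and $\tau_k=T\phi_k$. In an orthonormal eigenbasis of $\hat A$, with eigenvalues $\hat\lambda_i\in[0,1)$, the coordinates $(h_k^i,p_k^i)$ of $(\hat g_k,-t_k)$ solve (3.1) with $\lambda=\hat\lambda_i$. Define

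$$E_k=\sum_{\hat\lambda_i>\lambda_0}\frac{(h_k^i)^2}{\hat\lambda_i},\qquad U_k=\sum_{\hat\lambda_i\le\lambda_0}(h_k^i)^2,\qquad V_k=\sum_{\hat\lambda_i\le\lambda_0}p_k^i(h_k^i+h_{k+1}^i).$$

Then $\lambda_0E_k\le\|\hat g_k\|^2\le E_k+U_k$. By (3.4) and $\hat\alpha_k\ge1$,

$$E_{k+1}=E_k+t_k^T(\hat g_k+\hat g_{k+1})+V_k\le(1-\lambda_0)E_k+V_k.\tag{3.8}$$

For (1), we have $p_1^i=\hat\alpha_1h_1^i$ and $\hat\alpha_1\le\tau_1$. After changing signs of basis vectors, Lemma 3.1(1) gives $U_k\le\|g_1\|^2$ for $k\le N+1$ and $V_k\le4T\|g_1\|^2$ for $k\le N$. Since $E_1\le\|g_1\|^2/\lambda_0$, (3.8) yields $E_k\le32T^3\|g_1\|^2$. Thus $\|\hat g_k\|^2\le33T^3\|g_1\|^2$.

For (2), Lemma 3.1(2) gives $U_k\to\omega_1\|g_1\|^2$ and $\limsup V_k\le4T\omega_1\|g_1\|^2$. Hence $\limsup\|\hat g_k\|^2\le33T^3\omega_1\|g_1\|^2$.

Both assertions follow, because $\Pi_L\hat g_k=\Pi_Lg_1$ and therefore $\omega_k=\omega_1\|g_1\|^2/\|\hat g_k\|^2$. □

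So the weight at $L$ can fall only by a power of $\Lambda$. We next show that a deep fall of $J_k$ forces this weight to rise by much more. Put

$$\ell_k=\ln(1/J_k)\ge-\ln2,\qquad Z_k=\omega_kr_k\in[\omega_k^2,1].$$

**Lemma 3.4.** *There are constants $B>0$ and $\ell_*\ge1$, with the same dependence as $C$, such that for $k\ge2$ and $\ell_k\ge\ell_*$,*

$$\ln(Z_{k+1}/Z_k)\ge1+B(\ell_k^2-\ell_{k-1}^2).\tag{3.9}$$

*Proof.* From $\|\Pi_Lg_{k+1}\|=q_k\|\Pi_Lg_k\|$, (2.8), and $\alpha_kr_k\ge1$, we get

$$\frac{Z_{k+1}}{Z_k}\ge\frac{q_k^2}{2\alpha_kr_k}\ge\frac1{2(\hat\alpha_kr_k)^2}.\tag{3.10}$$

By (2.9), $\ell_k\le\ell_{k-1}+a$, where $a=\ln(4/(3\rho))$ in case (i) and $a=\ln(1/\rho)$ otherwise. We choose $B$ and a threshold $\xi_*<1$ as follows.

- In case (i), $\xi_*=\theta$ and $B=1/(2a)$.
- In case (ii), $\xi_*=1/2$ and $B=1/(2a)$.
- In case (iii), the condition $\eta>3-2\sqrt2$ means that $a<\ln2$. We take $\xi_*<1$ with $b:=\ln(2\xi_*)>a$, and $B\in(1/b,1/a)$.

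Suppose first that $\xi_k\le\xi_*$. Then $r_k\le CJ_k$ by (2.7), and $\hat m_k\le2/(1-\xi_*)$ by (3.5) and (2.3). For large $\ell_*$ we have $r_k\le1/2$, so $\hat\alpha_k\le C$ by (3.7). Thus (3.10) gives $\ln(Z_{k+1}/Z_k)\ge2\ell_k-C$. If $\ell_*\ge a$, we also have $\ell_k^2-\ell_{k-1}^2\le2a\ell_k$. Since $Ba<1$, (3.9) holds when $\ell_*$ is large enough.

Now suppose that $\xi_k>\xi_*$. This does not occur in case (i). In case (ii) it implies $J_k\ge\nu\eta/2$, which is excluded for large $\ell_*$. In case (iii), (2.9) gives $\ell_{k-1}\ge\ell_k+b$, so $\ell_k^2-\ell_{k-1}^2\le-2b\ell_k$. By (3.5), $\hat\alpha_kr_k\le4/J_k$, so $\ln(Z_{k+1}/Z_k)\ge-2\ell_k-C$. Since $Bb>1$, (3.9) again holds for large $\ell_*$. □

The starting point will enter the estimates only through

$$\mathcal L=1+\ln(L/r_1)+\sqrt{\ln(1/\omega_1)}.\tag{3.11}$$

**Theorem 3.5.** *Under Assumption H and $\omega_1>0$,*

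$$\inf_kJ_k\ge e^{-C\mathcal L},\qquad \liminf_{k\to\infty}J_k\ge1/C,\qquad \limsup_{k\to\infty}\alpha_k\le C.$$

*Proof.* Suppose that $\ell_k\ge\ell_*$. Let $i$ be the last index before $k$ with $\ell_i<\ell_*$, or let $i=1$ if there is none. Summing (3.9) from $i+1$ to $k$ gives

$$B(\ell_k^2-\ell_i^2)\le\ln(Z_{k+1}/Z_{i+1})\le2\ln(1/\omega_{i+1}).\tag{3.12}$$

If $\ell_k=\max_{j\le k}\ell_j$, Lemma 3.3(1) bounds the right side by $2\ln(1/\omega_1)+6\ell_k+C$. Moreover, $|\ell_i|\le\max\{\ell_*,\ell_1\}$ and $J_1=\eta_1r_1/(1+\eta_1)\ge\eta r_1/2$. Solving the quadratic inequality gives $\ell_k\le C\mathcal L$, which is the first assertion.

In particular, $\ell=\limsup\ell_k$ is finite. Infinitely many indices satisfy $\ell_i<\ell_*$, since otherwise (3.9) would make $Z_k$ unbounded. If $\ell>\ell_*$, apply (3.12) along a subsequence with $\ell_k\to\ell$. Then $i\to\infty$, and Lemma 3.3(2) with $\Lambda=e^{\ell+1}$ gives $B(\ell^2-\ell_*^2)\le6\ell+C$. Hence $\ell\le C$. The last assertion follows from (2.8). □

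## 4. The Rate of Convergence

Bounded step lengths alone do not exclude acceleration, because momentum can accumulate. The next lemma bounds this accumulation.

**Lemma 4.1.** *Under Assumption H, let $\Lambda\ge2$ and $J_k\ge1/\Lambda$ for $k\ge k_0$. There is an index $k_1\ge k_0$, equal to $1$ if $k_0=1$, such that the sequence*

$$\tau_{k_1}=\alpha_{k_1},\qquad \tau_k=\alpha_k+m_k\tau_{k-1}\quad(k>k_1)$$

*is bounded by $\Lambda^C$ in case (i) and by $\Lambda^{C\ln\Lambda}$ in the other cases.*

*Proof.* Put $G=16\Lambda^2$. For $k\ge j\ge k_0$, Theorem 2.1 and Lemma 2.2 give

$$\alpha_k\le G/2,\qquad \|g_{k+1}\|^2\le G\|g_k\|^2,\qquad \xi_{j+1}\cdots\xi_k\le M\zeta^{k-j}.\tag{4.1}$$

Here $(M,\zeta)=(1,\theta)$ in case (i). Otherwise $(M,\zeta)=(2\Lambda,1/2)$, because $2\xi_k\le J_k/J_{k-1}$. By (2.1),

$$\tau_k=\alpha_k\sum_{j=k_1}^k\frac{c_k}{c_j}\,\xi_{j+1}\cdots\xi_k.\tag{4.2}$$

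It therefore suffices to control the growth of $c_k$.

For $0<y\le1$, define

$$W=y(A+yI)^{-1},\qquad N_k=g_k^TWg_k,\qquad S_k=-g_k^TWd_k/c_k.$$

Then $y\|g_k\|^2/2\le N_k\le\|g_k\|^2\le2c_k$. The matrix $WA=y(I-W)$ is positive definite, so $g_{k+1}^TWd_k\ge g_k^TWd_k$. Consequently,

$$N_{k+1}-N_k=\alpha_k(g_k+g_{k+1})^TWAd_k\le y\alpha_kc_k\big(2S_k-(1-\bar\eta)\big),\tag{4.3}$$

$$S_k\le N_k/c_k+\xi_kS_{k-1}.\tag{4.4}$$

Iterating (4.4) gives $S_k\le2M/(1-\zeta)+2(k_0-1)M\zeta^{k-k_0}$ for $k\ge k_0$. We can thus choose $k_1$ as stated, independently of $y$, so that $S_k\le3M/(1-\zeta)$ for $k\ge k_1$.

Let $s$ be the least positive integer with $3M^2\zeta^s/(1-\zeta)\le(1-\bar\eta)/2$. For $k\ge k_1+s$, applying (4.4) $s$ times gives

$$S_k\le\frac{1-\bar\eta}2+\sum_{i=k-s+1}^k\frac{N_i}{c_i}.$$

Since $c_k/c_i\le2G^{k-i}$, (4.3) implies

$$N_{k+1}\le(1+2ysG^s)\max_{k-s<i\le k}N_i.$$

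Take $y=\min\{1,(\zeta^{-1/2}-1)/(2sG^s)\}$. Then for $k\ge j\ge k_1$,

$$N_k\le\zeta^{-(k-j)/2}\max_{j\le i\le j+s}N_i\le\zeta^{-(k-j)/2}G^s\|g_j\|^2.$$

Hence $c_k/c_j\le4y^{-1}G^s\zeta^{-(k-j)/2}$, and (4.2) gives

$$\tau_k\le\frac{2MG^{s+1}}{y(1-\sqrt\zeta)}\le\Lambda^{Cs}.$$

Finally, $s\le C$ in case (i) and $s\le C\ln\Lambda$ otherwise. □

We can now state the main result, for general $L$.

**Theorem 4.2.** *Let Assumption H hold, let $\Pi_Lg_1\ne0$, and define $\mathcal L$ by (3.11). There is a number $K\ge1$, with $K\le e^{C\mathcal L}$ in case (i) and $K\le e^{C\mathcal L^2}$ in cases (ii) and (iii), such that the following hold.*

(a) *For every eigenvalue $\lambda<L/K$ and every $k\ge1$,*

$$\|\Pi_\lambda g_k\|\ge(1-K\lambda/L)^{k-1}\|\Pi_\lambda g_1\|.$$

(b) *Suppose that $\Pi_\mu g_1\ne0$, and that either $\kappa>K$ or $\|\Pi_\mu g_k\|/\|g_k\|$ does not tend to zero. Then, with $C$ independent of the starting point,*

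$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge1-C/\kappa.$$

(c) *The order $1/\kappa$ is exact, since for every $k$,*

$$f(x_{k+1})\le\Big(1-\frac{1-\bar\eta}{(1+\bar\eta)\kappa}\Big)f(x_k).$$

*Proof.* Let $L=1$. Part (c) follows from $f(x_k)-f(x_{k+1})=(1-\eta_k)\alpha_kc_k/2$, together with $\alpha_k\ge1$, (2.3), and $\|g_k\|^2\ge2\mu f(x_k)$.

We apply Lemma 4.1 twice. The asymptotic bound of Theorem 3.5 gives a sequence $\tau_k\le T_0$ starting at some index $k_1$, with $1\le T_0\le C$. We enlarge $T_0$ so that $\chi=1-1/(4T_0)$ satisfies $(1+\varepsilon)\chi^3>1$. The uniform bound of Theorem 3.5 gives a sequence $\tau_k\le T$ starting at $k=1$, and we may take $T\ge T_0$. The number $K=8T^2$ then obeys the stated bounds.

For $\lambda<1/K$, the sequence $h_k=P_k(\lambda)$ solves (3.1) with $a_k=\alpha_k$, $b_k=m_k$, and $p_1=\alpha_1$. Lemma 3.1(1) gives

$$P_k(\lambda)\ge(1-2T\lambda)^{k-1}\ge\chi^{k-1}.\tag{4.5}$$

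The first inequality proves (a).

For (b), we may assume $\kappa>8T_0^2$, since otherwise the assertion is trivial with $C=8T_0^2$. Let $\pi_k$ be the first component of the solution of (3.1) with $\lambda=\mu$ and initial value $(1,0)$ at $k_1$. Then

$$\chi\le1-2T_0\mu\le\pi_{k+1}/\pi_k\le1.$$

For $k>k_1$, the sequences $\pi_k$ and $P_k(\mu)$ satisfy the same three-term recurrence. Hence $w_k=P_{k+1}(\mu)\pi_k-P_k(\mu)\pi_{k+1}$ satisfies $w_k=m_kw_{k-1}$. By (2.4), $w_k=O((1+\varepsilon)^{-k}\gamma_{k+1})$, where the implied constant may depend on the run. Thus

$$\frac{P_{k+1}(\mu)}{\pi_{k+1}}-\frac{P_k(\mu)}{\pi_k}=O(\psi^k\gamma_{k+1}),\qquad \psi=\frac1{(1+\varepsilon)\chi^2}<\chi.$$

Since $f(x_k)$ decreases, $\|g_k\|$ is bounded and $\gamma_{j+1}\le\kappa\|g_k\|^2$ for $j\ge k$. Summation gives a number $h_\infty$ with

$$P_k(\mu)/\pi_k=h_\infty+O(\psi^k\|g_k\|^2).$$

If $h_\infty=0$, then $P_k(\mu)=O(\psi^k\|g_k\|^2)$. This forces $\|\Pi_\mu g_k\|/\|g_k\|\to0$, and it contradicts (4.5) if $\kappa>K$. Under either hypothesis of (b), therefore, $h_\infty\ne0$. The inequality $\|g_k\|\ge|P_k(\mu)|\,\|\Pi_\mu g_1\|$ now gives $\liminf\|g_k\|^{1/k}\ge1-2T_0\mu$. □

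In case (i), the dependence of $K$ on the starting point is mild. For example, if $r_1\ge L/10$ and $\omega_1\ge n^{-2}$, then $K\le n^{o(1)}$ as $n\to\infty$.

## 5. Examples

We give two exact examples, without the normalization $L=1$. The first shows that over-relaxation does not slow down every conjugate gradient method.

**Example 5.1.** Let $n=2$ and $\eta_k=\eta$, and suppose that $g_1$ is not an eigenvector. Use the Hestenes–Stiefel parameter [14], which makes consecutive directions conjugate. Then $c_2=(\|g_2\|^2-\eta^2\|g_1\|^2)/(1+\eta)>0$, and two over-relaxed steps along conjugate directions give $x_3=-\eta x_1$. Since $g_3^TAd_2=\eta d_1^TAd_2=0$, we get $\beta_3=0$, and the cycle repeats. The convergence factor is $\sqrt\eta$ for every $\kappa$.

The second example shows that Theorem 4.2(b) needs a restriction on the MLS parameters, and that its dependence on $L/\nu$ in case (ii) cannot be removed.

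**Theorem 5.2.** *Let $u=1$, $\nu\ge0$, and $\eta_k=\eta\le1/11$. There are quadratics on $R^3$ with arbitrarily large $\kappa$, and starting points with all three eigencomponents nonzero, for which the MLS method satisfies $\|\Pi_\lambda g_{k+2}\|=\frac12\|\Pi_\lambda g_k\|$ for every eigenvalue $\lambda$ and every $k$.*

*Proof.* We prescribe $\alpha_1=t$, $\alpha_2=t^2$, and $\beta_2=m/t$, where $m>0$ and $t>0$ is small. Let $A$ be diagonal with entries $(1-y_i)/t$, and let $g_1$ have entries $\sqrt{w_i}$. Write $\langle F\rangle=\sum_iw_iF(y_i)$. The entries of $g_2$ and $g_3$ are $y_i\sqrt{w_i}$ and $Q(y_i)\sqrt{w_i}$, where

$$Q(y)=(1+m-t+ty)y-m.$$

Put $D=\eta(1+\nu t)$. The prescribed $\alpha_1$ and $\beta_2$ agree with (1.3) and (1.2) if

$$\langle1\rangle=1,\qquad \langle y\rangle=-\eta,\qquad \langle y^2\rangle=D+(1+\eta)m/t.\tag{5.1}$$

These equations imply $\langle Q\rangle=-\eta+t(\eta+D)$ and $c_2=D+m/t$. The remaining condition $g_3^Td_2=\eta c_2$ then becomes

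$$\gamma_3=-\langle yQ\rangle=\eta D+m(\eta+D).\tag{5.2}$$

Let $y_1>y_3$ be the roots of $Q=1/2$, and let $y_2$ be the larger root of $Q=-1/2$. As $t\to0$, uniformly for $m$ in compact subsets of $(0,\infty)$,

$$y_1\to\frac{m+1/2}{m+1},\qquad y_2\to\frac{m-1/2}{m+1},\qquad ty_3\to-(m+1).$$

So $A$ is positive definite for small $t$, and $\kappa=(1-y_3)/(1-y_1)\to\infty$.

Define the $w_i$ by the Vandermonde system (5.1). Since $\langle Q\rangle=1/2-w_2$, we obtain

$$w_2=\tfrac12+\eta-t(\eta+D),\qquad w_3(y_1-y_3)=\eta+(1-w_2)y_1+w_2y_2\to\frac{m(1+\eta)}{m+1}.$$

Thus $w_3$ is positive and tends to zero, while $w_1\to1/2-\eta$. All three weights are therefore positive for small $t$.

Since $\langle yQ\rangle=-\eta/2-w_2y_2$, equation (5.2) reads

$$\Psi(m,t):=\eta/2+w_2y_2-\eta D-m(\eta+D)=0.$$

The function $\Psi$ extends continuously to $t=0$. At $m_0=(1-4\eta^2)/(8\eta)$,

$$\Psi(m_0,0)=\frac{1-10\eta-4\eta^2-24\eta^3}{4(1+8\eta-4\eta^2)}>0\qquad(0<\eta\le1/11),$$

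whereas $\Psi(m,0)\to-\infty$ as $m\to\infty$. Hence, for all small $t$, there is a root $m$ in a fixed interval $[m_0,\bar m]$.

For this root, $g_3=\frac12\operatorname{diag}(1,-1,1)g_1$, and (5.2) gives

$$\gamma_3\ge\eta^2+2\eta m_0=\tfrac14=\|g_3\|^2.$$

So $\beta_3^{\rm MLS}=0$. The method commutes with scaling of $x_1$ and with sign changes of its coordinates, and the two-step cycle therefore repeats forever. □

Two questions remain open for $u=1$. We do not know whether Theorem 4.2(b) holds with a constant independent of $L/\nu$ when $1/11<\eta\le3-2\sqrt2$. Theorem 5.2 also does not decide whether part (a) extends to $\nu=0$ and small $\eta$, because its initial weight $\omega_1=w_3$ tends to zero.
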